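# Distributed Augmented Lagrangian Method under Dependent Link Failures: An Exact Local Criterion for Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed augmented Lagrangian method of Ananduta, Nedić and Ocampo-Martinez for link-based resource sharing is studied under link failures that are dependent in space and time. For every connected network and every stationary ergodic failure process, we show that the method converges on all convex instances if and only if no agent can predict, from the information that can have reached it, which of its own links will be used next. Predictability for an outside observer is harmless. Any predictability for a single agent is exploited by some smooth, strongly convex instance, however small the step sizes are. As a consequence, a disturbance that travels across the network is tolerated exactly when messages cannot overtake it, and adding a perfect link can destroy convergence.

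## I. Introduction

We consider a network of agents that exchange a resource over links and minimize a sum of private convex costs. The method of [1] solves this problem with constant step sizes, and it updates the variables of a link only when that link is available. Its analysis assumes that the available links are drawn independently at each iteration. The objective of this paper is to determine which dependent failure patterns the method tolerates.

The question matters for the energy networks that motivate [1], where one disturbance may reach different links at different times. A failure can then be fully determined by the past of the network, although the two agents concerned cannot yet have heard of its cause. Since the method keeps its entire state on the links, it is natural to ask *whose* ability to predict the failures matters.

We show that only the agents' own ability matters, and we give a necessary and sufficient condition. Each direction has its own difficulty. For sufficiency, every agent has a different filtration, so the supermartingale argument of [1] does not apply. For necessity, a prediction may require information from the whole network, whereas the update rule is fixed. We construct convex costs that make the method itself collect this information, evaluate the predictor, and use it to move away from the solution.

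We next compare with earlier work. The method belongs to the family introduced in [2]. Independence over time is the standard hypothesis for randomized splitting methods with constant step sizes [3]–[6], including recent work on energy management [7]. Dependent schedules have been treated under further hypotheses or with other update rules:

- diminishing step sizes [8], [9], or quasi-strong monotonicity [8];
- Markov sampling with smooth, strongly convex costs [10];
- relaxation for strictly convex single-commodity flows [11];
- a global coordination step [12].

These results give sufficient conditions. To our knowledge, neither direction of the local criterion below was known.

We borrow the causal order of Lamport [13], the marker flooding of Chandy and Lamport [14], the exchange argument of Palm calculus [15], and the max-norm view of asynchronous iterations [16]. The Lyapunov function is that of [1], [2].

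## II. Problem formulation

### A. Preliminaries

*Notations.* The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. The letters $C,c$ denote positive constants that may change between occurrences. The superscript "new" denotes a value after one iteration. The convex conjugate of $\Phi$ is $\Phi^*$.

### B. Multi-agent optimization

Let $(\mathcal N,\mathcal E)$ be a finite connected graph, and let $\mathcal N_i$ be the set of neighbors of agent $i$. With $v_i=[v_i^j]_{j\in\mathcal N_i}$ and $v_i^j\in\mathbb R^{n_s}$, the problem is

$$
\min_{(u_i,v_i)\in\mathcal C_i}\ \sum_{i}\big(f_i^{\rm p}(u_i)+f_i^{\rm s}(v_i)\big)\quad\text{s.t.}\quad v_i^j+v_j^i=0,\ \ \{i,j\}\in\mathcal E. \tag{1}
$$

An *instance* is a choice of dimensions, costs and sets that satisfies the following hypotheses from [1].

**Assumption 1.** The costs are convex and differentiable, each $f_i^{\rm p}$ is strongly convex, each $\mathcal C_i$ is a compact polyhedron, and (1) is feasible.

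We attach the multiplier $2\lambda_e$ to the constraint of link $e$. The set $\mathcal S$ of saddle points $(u^\star,v^\star,\lambda^\star)$ is nonempty, and $u^\star$ is unique.

### C. Dependent link failures and causal histories

Let $\xi_e(k)=1$ if link $e$ is *active* at iteration $k$, meaning that it works and both endpoints are awake. Otherwise let $\xi_e(k)=0$.

**Assumption 2.** The process $(\xi(k))_{k\in\mathbb Z}$ is stationary and ergodic, and $\alpha_e=\mathbb E\,\xi_e(0)>0$ for all $e$.

Below, a *stationary process* is a fixed measurable function of the shifts of $\xi$. Let $\tau_e(k)$ be the last activation time of $e$ strictly before $k$. Every stationary random set $\mathcal B\subseteq\mathbb Z$ satisfies

$$
\mathbb P(\tau_e(0)\in\mathcal B)\le \mathbb P(\tau_e(0)<-N)+N\,\mathbb P(0\in\mathcal B). \tag{2}
$$

Hence composition with $\tau_e$ preserves convergence in probability of stationary processes.

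Let $A_i(k)=\{j\in\mathcal N_i:\xi_{ij}(k)=1\}$ and $\mathcal T_i=\{k:A_i(k)\ne\emptyset\}$. A *contact* of agent $i$ is a pair $(i,k)$ with $k\in\mathcal T_i$, and its *label* is $(i,A_i(k))$. For $j\in\{i\}\cup A_i(k)$, its *$j$-parent* is the last contact of $j$ strictly before $k$.

**Definition 1 (History).** The history $H_i(k)$ is the rooted labeled graph formed by the last contact of $i$ before $k$ and all its ancestors, with the times erased.

This is what agent $i$ could know if all agents forwarded everything at each contact, without a common clock. Every vertex is reached from the root by an *address*, a finite word that says which parents to follow. The $\sigma$-algebra of $H_i(k)$ is generated by the labels at all addresses and by the coincidences between addresses.

**Definition 2 (Local unpredictability).** The process $\xi$ is *locally unpredictable* if, for each agent $i$, almost surely

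$$
\frac{\mathbb E[\xi_e(0)\mid H_i(0)]}{\alpha_e}\quad\text{is the same for all links } e\ni i. \tag{3}
$$

In words, whatever an agent has learned, the chances of its links taking part in its next contact are proportional to their long-run frequencies. Processes that are independent over time satisfy (3).

## III. Method and main results

### A. Algorithm

Fix step sizes $\eta_e\in(0,2/3)$. This range contains the range $(0,1/4)$ of [1], and we do not try to optimize it. Starting from deterministic values at $k=0$, put $w_i^j=-v_j^i-\lambda_{ij}$ and

$$
(\hat u_i(k),\hat v_i(k))=\arg\min_{(u_i,v_i)\in\mathcal C_i}\ f_i^{\rm p}(u_i)+f_i^{\rm s}(v_i)+|v_i-w_i(k)|^2. \tag{4}
$$

The *state* of link $e=\{i,j\}$ is $(v_i^j,v_j^i,\lambda_e)$. It is unchanged if $e$ is inactive. If $e$ is active, both endpoints perform

$$
\begin{aligned}
v_i^j(k+1)&=v_i^j(k)+\eta_e\big(\hat v_i^j(k)-v_i^j(k)\big),\\
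\lambda_e(k+1)&=\lambda_e(k)+\eta_e\big(v_i^j(k+1)+v_j^i(k+1)\big).
\end{aligned}\tag{5}
$$

An awake agent also sets $u_i(k+1)=\hat u_i(k)$. This is Algorithm 2 of [1], where $\lambda_e$ is the mean of the two multipliers kept on $e$. We measure the residual by

$$R_i^j=|\hat v_i^j-v_i^j|^2+|v_i^j+v_j^i|^2.$$

### B. Convergence statement

**Theorem 1.** *Let Assumption 2 hold and let $\xi$ be locally unpredictable. For every instance and every initialization, with probability 1:*

*a. (Residuals) $\sum_{k\in\mathcal T_i,\,k\ge0}R_i^j(k)<\infty$ for all $i$ and $j\in\mathcal N_i$.*

*b. (Optimality) The distance from $(u(k),v(k),\lambda(k))$ to $\mathcal S$ tends to zero.*

*Proof.* See Section IV-B. ∎

By part a, the mean of $R_i^j$ over the first $K$ contacts of agent $i$ is almost surely $O(1/K)$.

**Theorem 2.** *Let Assumption 2 hold and suppose that $\xi$ is not locally unpredictable. For any step sizes $\eta_e\in(0,2/3)$, there is an instance on the same graph with the following properties.*

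*a. The costs are strongly convex with Lipschitz gradients, the local sets are boxes, and the saddle point is unique.*

*b. From the zero initialization, and from every initialization near it, $v(k)$ almost surely does not converge to $v^\star$.*

*Proof.* See Section IV-C. ∎

As an application, consider a disturbance that reaches link $e$ with delay $t_e\in\mathbb Z$. Let $d(e,e')$ be the least number of hops between an endpoint of $e$ and an endpoint of $e'$.

**Corollary 1.** *Let $B(k)$ be i.i.d. Bernoulli variables with mean $\alpha\in(0,1)$. Let $\xi_e(k)=B(k-t_e)$ for $e\in\mathcal F\subset\mathcal E$. Suppose that all other links are always active and that every agent has such a link. Then the method converges on all instances if and only if*

$$|t_e-t_{e'}|\le d(e,e')\qquad\text{for all }e,e'\in\mathcal F.$$

*Proof.* For $i\in e'\in\mathcal F$, the history $H_i(0)$ depends only on values $\xi_e(k)$ with $k\le-1-d(e,e')$. Under the stated condition these are independent of $\xi_{e'}(0)$, so all ratios in (3) equal 1.

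Conversely, let $t_{e'}-t_e>d(e,e')$, and let $i\in e'$ be nearest to $e$. Every agent has a contact at every iteration, so addresses determine times. With positive probability, $H_i(0)$ shows that $\xi_e(t_e-t_{e'})=1$, that is, $\xi_{e'}(0)=1$. The ratio in (3) is then $1/\alpha$ for $e'$ and $1$ for a perfect link. ∎

**Remark 1.** Suppose that the condition of Corollary 1 holds and that $t_{e'}-t_e\ge2$ for some pair. The method converges, although the failures of $e'$ are determined by the past of the network. Joining an endpoint of $e$ to an endpoint of $e'$ by a perfect link destroys this guarantee.

## IV. Convergence and non-convergence analysis

Lemmas 1 and 2 serve Theorem 1. Lemmas 3–7 serve Theorem 2.

### A. Intermediate results

Fix a saddle point and a link $e=\{i,j\}$, and write $\eta=\eta_e$. Let $a,b,\hat a,\hat b,\lambda$ be the deviations of $v_i^j,v_j^i,\hat v_i^j,\hat v_j^i,\lambda_e$ from their saddle values. Define

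$$
V_e=\frac{|a|^2+|b|^2+|\lambda+(1-\eta)(a+b)|^2}{2\eta},\qquad p_i^j=-\langle\hat a,\hat a+b+\lambda\rangle .
$$

**Lemma 1.** *We have $\sum_{j\in\mathcal N_i}p_i^j\ge0$ and $|p_i^j|\le C(1+V_e^{1/2})$. When $e$ is active,*

$$V_e^{\rm new}-V_e\le-p_i^j-p_j^i-c(R_i^j+R_j^i).$$

*Proof.* The first claim is the monotonicity of the subdifferential of agent $i$'s constrained cost, applied to (4) and the saddle point. The second holds because $\mathcal C_i$ is bounded.

Put $s=a+b$ and $\hat s=\hat a+\hat b$. By (5), the vector $\lambda+(1-\eta)s$ increases by $\eta\hat s$. Expanding the squares gives

$$
V_e^{\rm new}-V_e+p_i^j+p_j^i=-\Big(1-\frac\eta2\Big)\big(|\hat a-a|^2+|\hat b-b|^2\big)+\frac\eta2\big(|\hat s-s|^2-|s|^2\big).
$$

Now use $|\hat s-s|^2\le2|\hat a-a|^2+2|\hat b-b|^2$ and $\eta<2/3$. ∎

Let $\mathbb P^0=\mathbb P(\,\cdot\mid0\in\mathcal T_1)$, and mark the contact $o=(1,0)$. Agent $i$ is *informed* at time $k$ if $o$ belongs to $H_i(k)$.

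**Lemma 2.** *Let (3) hold. Let $g(k)\ge0$ be a fixed function of the marked history $(H_i(k),o)$ when $i$ is informed, and zero otherwise. Then $\alpha_e^{-1}\mathbb E^0\sum_k\xi_e(k)g(k)$ is the same for all $e\ni i$.*

*Proof.* Shifting the $k$th term by $-k$ gives

$$
\mathbb P(0\in\mathcal T_1)\,\mathbb E^0\sum_k\xi_e(k)g(k)=\mathbb E\Big[\xi_e(0)\sum_{o'}g(H_i(0),o')\Big],
$$

where $o'$ ranges over the contacts of agent 1 in $H_i(0)$. The inner sum is a function of $H_i(0)$, so (3) applies. ∎

Let $W_i^r(k)$ be the finite list of labels at the addresses of length less than $r$ in $H_i(k)$.

**Lemma 3.** *The variables $W_i^r(0)$, $r\ge1$, determine $H_i(0)$ almost surely.*

*Proof.* The *offset* of two contacts of one agent is the difference of their ordinal numbers. It suffices to recover all offsets from the labels. The *route* of an address is the walk from $i$ obtained by deleting immediate repetitions of an agent.

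For two addresses with the same route, we use induction on the route. Steps that stay with one agent are simply counted. Suppose that the addresses pass from $(j,t)$ and $(j,t')$, whose offset is known and with $t\le t'$, to their $j'$-parents. The labels give the number $n$ of activations of $\{j,j'\}$ in $[t,t')$. If $n=0$, the parents coincide. Otherwise $(j',t)$ is the $n$th latest contact of $j'$ with $j$ before $t'$, and the parent of $(j,t)$ immediately precedes it.

Now fix two routes to the same agent. Let $J(k)$ be the offset between the latest contacts reachable along them in $H_i(k)$. The previous paragraph determines $J(k)-J(0)$ at each earlier contact time $k$ of $i$. By the ergodic theorem, the empirical law of these $J(k)$ converges to a deterministic probability law on $\mathbb Z$. The labels determine the translate of this law by $-J(0)$, and hence $J(0)$. ∎

We now introduce the components of the counterexample. Two families of coordinates will form a slow oscillator around the saddle point. Its motion reveals the order in which links were used, and further coordinates relay this information.

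A *channel* is one coordinate of an oriented link. It has scalar variables $a,b,\lambda$, where $a$ belongs to the tail and $b$ to the head. The corresponding coordinates of $w$ are $w^-=-b-\lambda$ and $w^+=-a-\lambda$. We prescribe $\hat a,\hat b$ through *forces* $g^-,g^+$, which will later be realized by costs.

- A *flow channel* has $\hat a=w^-+\sqrt2g^-$ and $\hat b=w^+-\sqrt2g^+$. Its *position* is $x=(a-b)/\sqrt2$, its *internal state* is $(a+b,\lambda)$, and its *readings* are $X^\pm=\mp\sqrt2w^\pm$.
- A *price channel* has $\hat a=-g^-$ and $\hat b=-g^+$. Its position is $y=-\lambda-(1-\eta)(a+b)$, its internal state is $(a,b)$, and its readings are $Y^\pm=w^\pm$.
- A *message channel* has $\hat a=\theta^-w^-+g^-$ and $\hat b=\theta^+w^++g^+$, with gains $\theta^\pm\in(0,1)$ for which the unforced update is Schur stable. Its internal state is $(a,b,\lambda)$, and its readings are $w^\pm$.

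For the first two types, (5) shows that an activation adds $\eta(g^-+g^+)$ to the position. Each reading equals the position plus a linear function of the internal state. The internal state follows a stable linear recursion driven by the forces. For a flow channel, this recursion is driven only by $g^--g^+$. Its matrix has determinant $1-2\eta$ and trace $2-2\eta-2\eta^2$, which gives stability for $\eta<2/3$.

Assume $|\mathcal E|\ge2$, since otherwise (3) is trivial. Choose a closed walk with steps $t\in\mathbb Z_m$ that traverses every ordered pair of distinct adjacent links consecutively. Write $\xi_t,\alpha_t,\eta_t$ for the data of the link of step $t$, and put $c_t=1/(\alpha_t\eta_t)$.

Give each step its own flow channel and price channel. These form the *flow ring* and the *price ring*. The agent between steps $t$ and $t+1$, called *junction $t$*, sees the *gaps*

$$\Delta_t^x=X_{t+1}^--X_t^+,\qquad \Delta_t^y=Y_{t+1}^--Y_t^+.$$

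For a small $\kappa>0$, the forces on either ring are

$$g_t^+=\kappa\Delta_t+q_t^+,\qquad g_t^-=-\kappa\Delta_{t-1}+q_t^-,$$

where $q$ denotes the *external forces*. We also allow finitely many message channels, on which $q=g$.

Let $D_t$ be the position of step $t+1$ minus that of step $t$. The *shape* $h$ consists of these differences on both rings and all internal states. It evolves by a linear recursion driven by $q$.

**Lemma 4.** *For small $\kappa$, there are $c\in(0,1)$ and finitely many seminorms $\ell$, each attached to a nonempty set of links, such that $\|h\|=\max_\ell\ell(h)$ is a norm and the following hold.*

*a. The values $\kappa D_t$ and the internal states of the rings are bounded by $C\|h\|$, where $C$ is independent of $\kappa$ and of the message channels.*

*b. Let $\|h\|\le\rho$ and $|q|_\infty\le\rho/4$. If a link of $\ell$ is active, then $\ell(h^{\rm new})\le(1-c)\rho$. Otherwise $\ell(h)$ is unchanged.*

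*The same holds for each ring or message channel separately.*

*Proof.* For each channel, take a norm in which the unforced internal update is a contraction, and attach it to the channel's link. For a message channel, scaling this norm down gives b. For the ring channels, divide it by a constant $M$. The ring forces are then at most $(m+C\kappa M+1)\rho$, given the seminorms defined next. Thus b holds for the internal states if $M$ is large and then $\kappa$ is small.

For either ring and $S\subseteq\mathbb Z_m$, put $D_S=\sum_{t\in S}D_t$ and $\pi(n)=n(m-n)$. For proper nonempty $S$, define

$$\ell_S=\kappa|D_S|/\pi(|S|).$$

Call $t$ a boundary step if exactly one of $t-1,t$ lies in $S$. Denote that index by $t'$ and the other by $t''$. The sum $D_S$ depends only on the positions of boundary steps, and we attach $\ell_S$ to their links. Summing over the active boundary steps,

$$
D_S^{\rm new}=D_S+\sum_t\eta_t\big[\kappa(D_{S\cup\{t''\}}+D_{S\setminus\{t'\}}-2D_S)+E_t\big],
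$$

where $|E_t|\le(1/2+C\kappa M)\rho\le\rho$.

For $2m\kappa\le1$, the total coefficient of $D_S$ is nonnegative. The bound $\kappa|D_{S'}|\le\pi(|S'|)\rho$ holds for every $S'$, including the empty and full sets. Since $\pi$ has second difference $-2$,

$$\kappa|D_S^{\rm new}|\le\pi(|S|)\rho-\kappa\rho\sum_t\eta_t.$$

This proves b. Part a follows from the definitions. ∎

A *round* is a time interval in which every link is active at least once. Suppose that $q=Q(k,h)$ is $1/8$-Lipschitz in $h$, and that $\tilde h$ follows the same law with force errors at most $\varepsilon$. Applying Lemma 4b to the difference, round by round, gives

$$
\|h(k)-\tilde h(k)\|\le\max\big\{(1-c)^n\|h(0)-\tilde h(0)\|,\ 8\varepsilon\big\} \tag{6}
$$

whenever $[0,k)$ contains $n$ disjoint rounds.

If $Q$ is also bounded and stationary, starting further and further in the past yields a unique bounded solution on $\mathbb Z$, the *steady state*. It is stationary, and $\|h\|\le4\sup|Q|_\infty$. In steady state, all positions of a ring have the same mean increment, which we call its *speed*.

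For forces $q$ that do not depend on $h$, the speeds $\nu^x(q)$ and $\nu^y(q)$ of the two rings are bounded linear functionals of $q$. Let $q^0$ be the constant force $q_t^\pm=c_t/2$.

**Lemma 5.** *The following hold in steady state as $\kappa\to0$.*

*a. On either ring, uniformly over stationary forces with a given bound,*

$$\nu(q)\sum_tc_t=\sum_t\alpha_t^{-1}\mathbb E[\xi_t(q_t^-+q_t^+)]+o(1).$$

*In particular, $\nu(q^0)\to1$.*

*b. On the flow ring driven by $q^0$,*

$$\Delta_t^x(1)-\Delta_t^x(0)-\frac{\xi_{t+1}(0)}{\alpha_{t+1}}+\frac{\xi_t(0)}{\alpha_t}\to0\quad\text{in probability}.$$

*Proof.* Put $G_t=\kappa(D_t-D_{t-1})$, so that $\sum_tG_t=0$. By Lemma 4a, $G_t$ is bounded uniformly in $\kappa$, and position $t$ has increment

$$\xi_t\eta_t(G_t+q_t^-+q_t^+)+O(\kappa). \tag{7}$$

Hence $G_t$ has increments $O(\kappa)$. For any uniformly bounded stationary $G$ with such increments, averaging over $N$ iterations gives

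$$
|\mathbb E[(\xi_t-\alpha_t)G]|\le C\,\mathbb E\Big|\frac1N\sum_{k=0}^{N-1}\xi_t(k)-\alpha_t\Big|+CN\kappa .
$$

By the ergodic theorem, $\mathbb E[\xi_tG]=\alpha_t\mathbb EG+o(1)$. Multiplying (7) by $c_t$, taking expectations and summing proves a.

For b, the increment of $\frac\kappa2\sum_tD_t^2$ equals $-\sum_t\xi_t\eta_tG_t(G_t+c_t)+O(\kappa)$ and has mean zero. Therefore $\sum_t\alpha_t\eta_t\mathbb EG_t^2\to0$. Since $\sum_tD_t=0$, both $\kappa D_t$ and $\kappa\Delta_t^x$ tend to zero in probability.

The internal states are stable filters of the bounded input $g_t^--g_t^+=-\kappa(\Delta^x_{t-1}+\Delta^x_t)$. By (2), they also tend to zero in probability. Now b follows from (7). ∎

**Lemma 6.** *Fix an oriented link $e$, one of its ends, and $\varepsilon>0$. There are finitely many message channels on $e$ and a linear combination of their readings at that end with the following property. If all of them are driven by $g^-=\varphi$ and $g^+=0$, then in steady state the combination is within $\varepsilon\sup|\varphi|$ of $\varphi(\tau_e(k))$.*

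*Proof.* First allow $\theta^+=0$. Let $\zeta$ denote the delay by one activation, and put

$$r=1-\eta,\qquad s=1+r-\theta^-\eta^2,\qquad P_s(\zeta)=1-s\zeta+r\zeta^2.$$

In steady state $b=0$, and (5) gives

$$
w^-=-\frac{\eta^2\zeta}{P_s(\zeta)}\varphi,\qquad w^+=-\frac{\eta\zeta(1+\eta-\zeta)}{P_s(\zeta)}\varphi .
$$

For $|s|<1+r$, the polynomial $P_s$ has no zero in the closed unit disc. So the channel is stable, and $s\mapsto1/P_s$ is real analytic on this interval, with values in the space $\ell^1$ of absolutely summable power series.

Suppose that a bounded sequence $(d_n)$ annihilates $1/P_s$ for all $\theta^-\in(0,1)$. By analyticity, it does so for all $|s|<1+r$. Taking $s=2\sqrt r\cos\vartheta$ gives

$$\sum_{n\ge0}d_nr^{n/2}\sin((n+1)\vartheta)=0\quad\text{for all }\vartheta,$$

so $d=0$. By the Hahn–Banach theorem, these series span a dense subspace of $\ell^1$.

Since $1+\eta-\zeta$ is invertible in $\ell^1$, finite combinations approximate $\zeta$ at either end. Finally, stability and the approximation persist for small $\theta^+>0$. ∎

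Drive the flow ring by $q^0$. A *circuit* is a list of message channels $l=1,\dots,L$ in steady state, where channel $l$ has $g^+=0$ and $g^-=\phi_l$. Here $\phi_l$ is a $C_c^\infty$ function of some of the tail agent's flow gaps and readings of earlier message channels. A *signal* of agent $i$ is a $C_c^\infty$ function of some of its flow gaps and message readings in a circuit.

**Lemma 7.** *Suppose that (3) fails. There is a junction $t_0$ such that, for every small $\kappa$, its agent has a signal $\phi_0$ with $\nu^y(q^{\phi_0})>0$. Here $q^{\phi_0}$ is the force with $q_{t_0}^+=\phi_0$, $q_{t_0+1}^-=-\phi_0$ and all other entries zero.*

*Proof.* Call a stationary process *known to $i$* if its value at time 0 is measurable, up to null sets, with respect to the flow gaps of $i$ and its message readings in all circuits at time 0.

Circuits can be concatenated. Hence every known process with values in $[-1,1]$ is a limit in probability of signals with values in $[-1,1]$. By Lemma 6 and (2), if $\varphi$ is known to $i$ and $e\ni i$, then $\varphi\circ\tau_e$ is known to both endpoints of $e$. For unbounded $\varphi$, apply this to $\arctan\varphi$.

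Let the walk pass from $e$ to $e'\ne e$ at a junction $t$ located at $i$. The quantity

$$\Delta_t^x(0)-\Delta_t^x(\tau_e(0))+1/\alpha_e$$

is known to $i$. By Lemma 5b, it equals $1/\alpha_{e'}$ times the number of activations of $e'$ in $[\tau_e(0),0)$, up to an error that tends to zero in probability. Comparing it with $1/2$ decides whether $\tau_{e'}(0)\ge\tau_e(0)$, with error probability $o(1)$ as $\kappa\to0$.

The links of the last contact are those with maximal $\tau_e$. So $W_i^1$ has an estimate, known to $i$, with error probability $o(1)$. The list $W_i^{r+1}(k)$ consists of $W_i^1(k)$ and the lists $W_j^r(\tau_e(k))$, for the links $e$ of that contact and $j\in e$. By induction and (2), every fixed $W_i^r$ has such an estimate.

Let (3) fail for links $e,e'$ at agent $i$. By Lemma 3, there are $r$ and a function $\varphi$ of $W_i^r(0)$, with $|\varphi|\le1$, such that

$$\mathbb E\big[\varphi\,(\xi_e(0)/\alpha_e-\xi_{e'}(0)/\alpha_{e'})\big]>0.$$

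This number does not depend on $\kappa$. For small $\kappa$, some signal $\phi_0$ with $|\phi_0|\le1$ attains at least half of it. Take a junction $t_0$ from $e$ to $e'$ and apply Lemma 5a. ∎

### B. Proof of Theorem 1

The starting time of the algorithm is not recorded in the histories. We therefore first study runs that are started and stopped by messages, working under $\mathbb P^0$.

*Step 1: Virtual runs.* Let $k_e$ be the first time at which $e$ is active and has an informed endpoint. It is finite by connectivity. Fix two deterministic states $s_e^0,s_e^1$ for each link. In the *virtual run*, link $e$ has state $s_e^0$ up to time $k_e$, has state $s_e^1$ at time $k_e+1$, and follows (4)–(5) afterwards.

Both endpoints of $e$ are informed after $k_e$. By induction over contacts, the states of the links of an informed agent are functions of its marked history. So are its quantities $p_i^j$ and $R_i^j$.

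*Step 2: Stopping.* Fix $N$. An agent is *stopped* once it has had $N$ contacts while informed, or once it has had an active link to a stopped neighbor. This status is only bookkeeping and does not alter the run. Let $I_i(k)$ indicate that $i$ is informed and not stopped. It is a function of the marked history, and it equals 1 at no more than $N$ contacts.

For $e=\{i,j\}$, let $\mathcal J_e$ be the set of activation times after $k_e$ at which neither endpoint is stopped. Let $\bar V_e$ be the value of $V_e$ after the last activation in $\mathcal J_e\cup\{k_e\}$.

On $\mathcal J_e$ we have $I_i=I_j=1$. At most two other activations of $e$ have $I_i+I_j>0$. One is $k_e$, where the state is $s_e^0$. The other is the first activation after $\mathcal J_e\cup\{k_e\}$, where $V_e=\bar V_e$; after it, both endpoints are stopped. Summing Lemma 1 over $\mathcal J_e$ thus gives

$$
\bar V_e+c\sum_{k\in\mathcal J_e}(R_i^j+R_j^i)\le C+C\bar V_e^{1/2}-\sum_k\xi_e\,(I_ip_i^j+I_jp_j^i), \tag{8}
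$$

with constants independent of $N$. The difference $C\bar V_e^{1/2}-\bar V_e$ is bounded above.

For fixed $N$, the products $I_ip_i^j$ are bounded. Choose a link $e_i\ni i$. Applying Lemma 2 to positive and negative parts, and then Lemma 1, we get

$$
\sum_{j\in\mathcal N_i}\mathbb E^0\sum_k\frac{\xi_{ij}}{\alpha_{ij}}I_ip_i^j=\mathbb E^0\sum_k\frac{\xi_{e_i}}{\alpha_{e_i}}I_i\sum_{j\in\mathcal N_i}p_i^j\ge0 .
$$

Divide (8) by $\alpha_e$, sum over the links and take expectations. No agent is stopped before time $N$, so letting $N\to\infty$ yields

$$\mathbb E^0\sum_k\xi_{ij}(k)\,\mathbf 1\{i\text{ is informed at }k\}\,R_i^j(k)<\infty .$$

By Lemma 2, we may replace $\xi_{ij}$ by $\xi_e$ for any $e\ni i$. Hence part a holds almost surely for each virtual run.

*Step 3: The actual run.* Its states belong to a countable set, because they are determined by finite activation words. Almost surely, part a holds simultaneously for all virtual runs with data in this set and with the mark at any nonnegative contact time of agent 1.

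Given such a mark, take for $s_e^0,s_e^1$ the actual states at times $k_e$ and $k_e+1$. A link of an informed agent is inactive until $k_e$. By induction, this virtual run agrees with the actual run on all links of informed agents. All agents are eventually informed, which proves part a.

*Step 4: Optimality.* Since $R_i^j$ changes only at contacts of $i$, part a gives $R_i^j(k)\to0$. Let $f$ be the total cost, let $\mathcal C=\prod_i\mathcal C_i$, and let $\mathsf M\lambda$ be the gradient of the multiplier term of the Lagrangian. The optimality condition of (4) becomes

$$-\nabla f(\hat u,\hat v)-\mathsf M\lambda+o(1)\in N_{\mathcal C}(\hat u,\hat v).$$

Consider any subsequence along which $(\hat u,\hat v)\to(\bar u,\bar v)$. The limit is feasible. As $\mathcal C$ is polyhedral, the normal cones above eventually lie in $\bar N=N_{\mathcal C}(\bar u,\bar v)$. The cone $\bar N+\operatorname{range}\mathsf M$ is closed, so the polyhedron

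$$\{\lambda:-\nabla f(\bar u,\bar v)-\mathsf M\lambda\in\bar N\}$$

is nonempty. Each of its points forms a saddle point with $(\bar u,\bar v)$.

By Hoffman's theorem [17], the distance to a nonempty polyhedron is at most a constant times the violation of its inequalities. So the distance from $(\hat u,v,\lambda)$ to $\mathcal S$ tends to zero along the subsequence, and by compactness along the whole sequence. Finally, $\hat u(k)\to u^\star$ implies $u(k)\to u^\star$. ∎

### C. Proof of Theorem 2

Fix a small $\kappa\le1/32$ and take the circuit and signal of Lemma 7. Add unforced message channels so that all links have the same dimension. The remaining parameters are chosen in the order $T,\delta,\sigma,\mu,\epsilon$, with $T$ large and the others small. The signal will push the oscillator outward at order $\epsilon$, while convexity will require damping only of order $\epsilon^2$.

*Step 1: A potential for the circuit.* Let $\chi(s)=T\chi_0(s/T)$, where $\chi_0\in C_c^\infty(\mathbb R)$ is the identity on $[-1,1]$. Let $\beta\in C_c^\infty(-\sigma,\sigma)$ satisfy $0\le\beta\le1$ and $\beta(0)=1$. Write $\omega_l=w_l/\delta^l$ for an agent's rescaled reading of message channel $l$. For a parameter $z=(x,y)\in\mathbb R^2$, define

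$$
\begin{aligned}
\Theta_l&=y^2\,\chi(\omega_l/y)\,\phi_l(\Delta^x/y,\omega/y),\qquad l=1,\dots,L,\\
\Theta_0&=y^2\,\beta(x/y)\,\chi(\Delta_{t_0}^y/y)\,\phi_0(\Delta^x/y,\omega/y),
\end{aligned}
$$

with value zero at $y=0$. In the variables on which it depends, each function is even, homogeneous of degree two, and smooth away from the origin. Its Hessian is therefore bounded, and its gradient is $O(|y|)$.

Let $\Psi_i(z,\Delta,w)$ be the sum of $\delta^{2l}\Theta_l$ over the channels with tail $i$, plus $\mu\Theta_0$ if junction $t_0$ is at $i$. The second derivative of $\delta^{2l}\Theta_l$ in $w_l$ is $\chi''\phi_l=O(1/T)$. Its other second derivatives are $O(\delta)$, because $\phi_l$ involves only earlier channels. Thus, for any prescribed $\varsigma>0$, we can ensure

$$|\nabla\Psi_i|\le\varsigma|y|,\qquad -\varsigma I\preceq\nabla^2\Psi_i\preceq\varsigma I\quad\text{a.e.} \tag{9}$$

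We take $\varsigma$ smaller than $\kappa$ and than all the numbers $\theta^\pm$ and $1-\theta^\pm$.

*Step 2: The frozen system.* Hold $z$ fixed and put $\Psi=\sum_i\Psi_i$. On the flow, price and message channels respectively, apply the external forces

$$yq^0+\partial_X\Psi,\qquad -xq^0-\partial_Y\Psi,\qquad \partial_w\Psi,$$

where $\partial_X,\partial_Y$ act through the gaps. For small $\varsigma$, these forces are $1/8$-Lipschitz in $h$. Let $F(z)\in\mathbb R^2$ be the pair of ring speeds in steady state. By (6), $F$ is Lipschitz. Moreover, $F(sz)=sF(z)$ for all real $s$.

First let $\mu=0$ and $y=1$. The flow ring is driven by $q^0+O(\delta^2)$. After division by $\delta^l$, the forces on channel $l$ are $\chi'(\omega_l)\phi_l+O(\delta^2)$ at the tail and $O(\delta^2)$ at the head. Since $\sup|\chi'|$ is independent of $T$, we have $|\omega_l|\le T$ for large $T$ and small $\delta$. Hence $\chi'(\omega_l)=1$.

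By induction on $l$, the flow gaps and rescaled readings converge uniformly to those of the circuit as $\delta\to0$. The flow ring does not depend on $x$, and the price ring does not depend on $y$. So for small $\delta$, Lemmas 5 and 7 give

$$F(z)=(\nu_1y,-\nu_2x),\qquad \nu_1,\nu_2>0,\qquad \nu_3:=\nu^y(q^{\phi_0})>0,$$

where $\phi_0$ is now evaluated along this steady state at $y=1$.

Next let $\mu>0$ and $y=1$, and put $\mu_x=\mu\beta(x)$. In this paragraph and the next, constants are independent of $\sigma$ and $\mu$, since $\beta$ is not differentiated. The additional forces are $O(\mu_x)$, so the steady state moves by $O(\mu_x)$. Where $\mu_x\ne0$, we have $\Delta_{t_0}^y=O(\sigma+\mu)$, and so $\chi'(\Delta^y_{t_0})=1$. The additional force on the price ring is therefore $\mu_xq^{\phi_0}+O(\mu_x^2)$. This gives

$$F(x,1)=\big(\nu_1+O(\mu_x),\ -\nu_2x+\nu_3\mu_x+O(\mu_x^2)\big),$$

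$$\nu_2xF_1(x,1)+\nu_1F_2(x,1)=\mu_x\big(\nu_1\nu_3+O(\sigma+\mu)\big). \tag{10}$$

Use polar coordinates $(\varrho,\vartheta)$ for $(\sqrt{\nu_2}\,x,\sqrt{\nu_1}\,y)$. The equation $\dot z=F(z)$ reads $\dot\varrho=\Gamma(\vartheta)\varrho$ and $\dot\vartheta=\Omega(\vartheta)$. For small $\sigma$ and $\mu$, (10) shows that $\Gamma\ge0$ and $\Gamma\not\equiv0$. Also, $\Omega$ never vanishes, because $F$ is within $O(\mu)|z|$ of $(\nu_1y,-\nu_2x)$.

Let $\gamma>0$ be the mean of $\Gamma$ with weight $1/|\Omega|$. Then

$$\Lambda(z)=\log\varrho+\int_0^\vartheta\frac{\gamma-\Gamma}{\Omega}$$

is well defined and $C^1$ for $z\ne0$. Its gradient is homogeneous of degree $-1$, and

$$\langle\nabla\Lambda(z),F(z)\rangle=\gamma. \tag{11}$$

*Step 3: The costs.* Put $\psi(s)=\frac12\max\{|s|-1,0\}^2$, $\bar c=\max_tc_t$ and $K=\bar c^2+1$. Each end of a step of the walk carries a pair of readings $(X,Y)$. Select one such pair $(X_i^\circ,Y_i^\circ)$ at each agent. With all sums restricted to agent $i$, define

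$$
\begin{aligned}
\Phi_i(w_i)={}&\sum_{\text{step ends}}\Big[\frac{X^2}4+\frac{\epsilon c_t}2XY+\epsilon\psi(Y)-\epsilon\psi(X)+K\epsilon^2(Y^2-X^2)\Big]\\
&+\frac\kappa2\sum_{\text{junctions}}\big[(\Delta_t^y)^2-(\Delta_t^x)^2\big]+\sum_{\text{message ends}}\frac{\theta w^2}2+\Psi_i(\epsilon X_i^\circ,\epsilon Y_i^\circ,\Delta,w).
\end{aligned}
$$

Consider a direction $(X,Y,w)$ in the readings of $i$. Its squared length in the variable $w_i$ is $|X|^2/2+|Y|^2+|w|^2$. Its gaps satisfy $|\Delta^x|^2\le2|X|^2$ and $|\Delta^y|^2\le2|Y|^2$. By (9), for small $\epsilon$ the Hessian form of $\Phi_i$ is almost everywhere at least

$$\tfrac14|X|^2-\epsilon\bar c\,|X||Y|+(2K-1)\epsilon^2|Y|^2+\sum(\theta-\varsigma)w^2,$$

which is positive definite. The form of $I-\nabla^2\Phi_i$ obeys the same bound with $X,Y$ exchanged and $\theta$ replaced by $1-\theta$. Consequently,

$$f_i^{\rm s}=2\Phi_i^*-|\cdot|^2$$

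is strongly convex, has a Lipschitz gradient, and satisfies $\nabla f_i^{\rm s}(0)=0$. Take $f_i^{\rm p}(u_i)=u_i^2$.

Without local constraints, (4) gives $\hat v_i=\nabla\Phi_i(w_i)$. This realizes the three channel types and the ring couplings. We add the boxes after proving boundedness.

*Step 4: An invariant region.* Write $z_t=(x_t,y_t)$ for the positions of step $t$. Put $Z=\max_t|z_t|$ and $B_0=4(\bar c+2)$. For each seminorm $\ell$ of Lemma 4, choose a step $t(\ell)$ on one of its links. Consider the region

$$z_t\ne0\ \text{ for all }t,\qquad \ell(h)\le B_0\epsilon|z_{t(\ell)}|\ \text{ for all }\ell. \tag{12}$$

From now on, $O(\cdot)$ may depend on all parameters fixed before $\epsilon$. In (12), all position pairs and reading pairs agree up to $O(\epsilon Z)$. At each end of step $t$, the external forces on the two rings are

$$\epsilon\Big[\frac{c_t}2(y_t,-x_t)-(\psi'(x_t),\psi'(y_t))\Big],$$

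up to $2\varsigma\epsilon Z$ in each coordinate. The message forces are at most $2\varsigma\epsilon Z$. Hence $|q|_\infty\le B_0\epsilon Z/4$, and each position moves by $O(\epsilon Z)$.

If a link of $\ell$ is active, Lemma 4 gives, for small $\epsilon$,

$$\ell(h^{\rm new})\le(1-c)B_0\epsilon Z\le B_0\epsilon|z^{\rm new}_{t(\ell)}|.$$

Otherwise, neither side of the inequality for $\ell$ in (12) changes. So (12) is invariant under every activation pattern.

For an active step,

$$z_t^{\rm new}=\bar z_t+\eta_t\epsilon\big[c_t(y_t,-x_t)-2(\psi'(x_t),\psi'(y_t))+E_t\big],$$

where $\bar z_t$ is a convex combination of $z_{t-1},z_t,z_{t+1}$. By Lemma 4a and $\varsigma<\kappa$, we have $|E_t|\le C\kappa Z$ with $C$ independent of $\kappa$. Our initial choice of $\kappa$ can thus ensure $|E_t|\le Z/4$.

Since $s\psi'(s)\ge s^2-|s|$, for $Z\ge3$ we get

$$|z_t^{\rm new}|^2\le Z^2+2\eta_t\epsilon\big(-1+\tfrac14+O(\epsilon)\big)Z^2\le Z^2 .$$

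Thus every run that starts in (12) with $Z\le3$ satisfies $Z\le4$ forever, and its minimizers $\hat v_i$ are uniformly bounded. Choose boxes $\mathcal C_i$ whose interiors contain these minimizers and the origin. The boxes do not affect these runs, and the unique saddle point is the origin.

*Step 5: Repulsion from the saddle point.* Consider such a run and put $z(k)=z_1(k)$. By Step 4, $\Lambda(z(k))$ is bounded above. It decreases by at most $C_1\epsilon$ per iteration, with $C_1$ independent of $\epsilon$. Fix $\varepsilon_0>0$ with

$$\varepsilon_0<\frac{\gamma}{\gamma+2C_1},\qquad \varepsilon_0\max_{|z|=1}|\nabla\Lambda(z)|\le\frac\gamma4 .$$

Call time $k$ *typical* if the following holds for the frozen system, for every unit parameter $z$ and every shape of norm at most $2B_0$ at time $k$: the average increment of the positions of step 1 over $[k,k+N)$ is within $\varepsilon_0$ of $F(z)$.

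For large $N$, independent of $\epsilon$, a time is typical with probability at least $1-\varepsilon_0$. Indeed, the ergodic theorem applies to the steady states for a finite net of unit parameters. The estimate (6) then covers the other parameters and all the initial shapes.

Suppose that $k$ is typical and $|z(k)|\le1/2$. For small $\epsilon$, the terms with $\psi$ vanish throughout $[k,k+N)$. On this interval, the rescaled shape $h/(\epsilon|z(k)|)$ follows the frozen system with parameter $z(k)/|z(k)|$, up to force errors $O(N\epsilon)$. By (6) and (11), for small $\epsilon$,

$$\Lambda(z(k+N))-\Lambda(z(k))\ge\gamma N\epsilon/2 .$$

At all other times, this difference is at least $-C_1N\epsilon$. The partial sums of these differences telescope and are bounded above. So the other times have lower density at least $\gamma/(\gamma+2C_1)$. Atypical times almost surely have density at most $\varepsilon_0$. Hence, almost surely, $|z(k)|>1/2$ on a set of times of positive lower density.

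*Step 6: Failure of primal convergence.* For large $N'$, the times $k$ for which $[k,k+N')$ is not a round have arbitrarily small density. So there are infinitely many times $k$ at which $|z(k)|>1/2$ and a round of length $N'$ begins.

Suppose that $v(k)\to0$. By (5), all state increments tend to zero, and $\hat v_i^j\to0$ along the activations of $\{i,j\}$. Since $\nabla\Phi_i$ is Lipschitz, $\hat v(k)\to0$ along the times just selected. Along those times we then have $w_i=\nabla\Phi_i^*(\hat v_i)\to0$, and hence $\lambda\to0$. This contradicts $|z(k)|>1/2$.

Finally, the state with $h=0$ and all $z_t=(1,0)$ is interior to (12). It has $\lambda=0$ and satisfies the coupling constraints. Translating the shared variables of the instance by this state turns it into the zero initialization. ∎

## V. Conclusion and Future Work

Among stationary ergodic link failures, the method of [1] tolerates exactly those that no agent can predict from its own causal history. The guarantee thus depends jointly on the failure statistics and on how fast information travels through the network.

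Two questions remain open. When the saddle point is not unique, Theorem 1 gives convergence to the saddle set, and we do not know whether a single limit is always selected. Also, the dimension and conditioning of the instance in Theorem 2 depend on the failure process and the step sizes. The exact criterion for scalar flows, for quadratic costs, or for a bounded condition number may therefore be weaker.
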